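# A Sharp Threshold for the Reversibility Weight in Conditional Pseudo-Reversible Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-reversible normalizing flow is trained with a likelihood loss plus $\lambda$ times a reconstruction and Jacobian-determinant penalty. We determine how large $\lambda$ must be for the population loss to control the generated distribution. We assume output dimension $s\ge2$ and conditional densities with Gaussian tails and scores of linear growth. For encoder–decoder pairs with condition number at most $K$, the critical weight has order $K^{2(s-1)/3}$. Above this order, the excess loss bounds the squared total variation error up to a rapidly decaying remainder, with no invertibility assumption. Below it, single-hidden-layer tanh networks attain a smaller loss than an exact flow while generating, to any fixed accuracy, any prescribed density. The upper bound rests on a quantitative injectivity inequality. The matching example hides the defects of a volume-preserving, self-overlapping map in a branched tree of thin tubes.

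## 1. Introduction

Generative surrogates are useful in uncertainty quantification because they sample a conditional distribution without calling the physical model. The true distribution is unknown, so the training loss is often the main evidence that the samples are correct. For an exactly invertible flow this evidence is sound: the population loss exceeds its ideal value by a Kullback–Leibler (KL) divergence.

The pseudo-reversible normalizing flow (PR-NF) of Yang et al. [1, 2] uses independent networks as encoder and decoder. It minimizes $\mathcal L_1+\lambda\mathcal L_2$, where $\mathcal L_1$ is a negative log-likelihood and $\mathcal L_2$ penalizes irreversibility. The analysis in [1, Section 4.3] bounds the KL divergence by the excess of $\mathcal L_1$ plus a multiple of $\mathcal L_2+\mathcal L_2^{1/2}$. That analysis is written for invertible networks, and its constant is an assumed bound on the score of the *generated* density. Training enforces neither property, and $\lambda$ is chosen by grid search.

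Related models face the same difficulty. Draxler et al. [3] prove exactness of free-form flows assuming an invertible encoder, and find weights below which certain non-invertible solutions are preferred. Assheton [4] observes that a penalty on the sign of the Jacobian still allows a flow to wrap around onto itself. Cochran, Stokes and Veerapaneni [5] bound the resulting loss of a variational bound by the logarithm of the maximal multiplicity. To our knowledge, no earlier work determines the weight that rules out all such failures.

In this work, we find the order of that weight for the PR-NF loss. Let $\mathcal E$ be the excess of $\mathcal L_1$ over the conditional entropy, let $K$ bound the condition number of the pair (Definition 2.2), and put

$$\kappa=K^{2(s-1)/3}.$$

For $s\ge2$ and under Assumption 2.1 on the target, we prove the following.

- If $\lambda\ge C\kappa$, the mean squared total variation error is at most $8(\mathcal E+\lambda\mathcal L_2)+Ce^{-c\sqrt{\lambda/\kappa}}$ (Theorem 4.3).
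- For large $K$, there are tanh networks with $\mathcal L_2=O(1/\kappa)$ and with $\mathcal E$ below any fixed number. They ignore the input and approximately generate any prescribed density (Theorem 5.2).
- Hence, among pairs that score at least as well as an exact flow, the worst error tends to $0$ if $\lambda/\kappa\to\infty$ and to $1$ if $\lambda/\kappa\to0$. When $\lambda$ is a small fixed multiple of $\kappa$, every near-minimizer has error bounded away from zero (Theorem 5.3).

These results do not contradict [1]. They show exactly what it costs, in order of magnitude, to remove its hypotheses on the trained networks.

Several ingredients come from geometric analysis. Degree arguments for injectivity go back to Ball [6] and are used quantitatively in [7]. Lemma 4.1 is an integer-valued relative of the BV–Wasserstein inequality of Cinti and Otto [8, Proposition 1.3]. The example uses cavitation [9] and the removal of singularities along thin tubes [10]. Branched connections of singularities appear in [11], and tree-like and tentacle constructions in [12, 13].

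Section 2 fixes the setting and Section 3 constructs the branched map. Section 4 proves the error bound. Section 5 turns the construction into networks and establishes the threshold, and Section 6 concludes.

## 2. Problem setting

Let $(X,Y)\in\mathbb R^d\times\mathbb R^s$, with $s\ge2$ throughout. Write $P_x$ for the law of $Y$ given $X=x$, and $p_x$ for its density.

**Assumption 2.1.** Each $p_x$ is positive and $C^1$, and for a constant $A\ge1$,

$$p_x(y)\le Ae^{-|y|^2/A},\qquad |\nabla\log p_x(y)|\le A(1+|y|).$$

This covers $Y=f(X)+\varepsilon$ with bounded $f$ and nondegenerate Gaussian or finite Gaussian-mixture noise, as in [1, Section 5.2]. Constants $c,C>0$ depend only on $s$ and $A$ unless stated otherwise. A fixed ball carries half of $P_x$, so integrating the score bound gives $p_x(y)\ge e^{-C(1+|y|^2)}$.

**Definition 2.2.** Let $K\ge1$. An encoder $h_x$ and a decoder $g_x$, both $C^1$ maps of $\mathbb R^s$ depending measurably on $x$, are *$K$-admissible* if for every $x$,

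$$\operatorname{Lip}(h_x)\max\{1,\operatorname{Lip}(g_x)\}\le K .$$

We call the left side the condition number of the pair.

Let $\varphi$ be the standard normal density. The generated law $\widehat P_x$ is the image of the standard normal law under $g_x$. Write $F_x=g_x\circ h_x$ and $J_f=\det Df$. The population losses of [1] are

$$\mathcal L_1=-\mathbb E\log\big(\varphi(h_X(Y))\,|J_{h_X}(Y)|\big),\qquad 
\mathcal L_2=\mathbb E\big[\,|F_X(Y)-Y|^2+|J_{F_X}(Y)-1|\,\big].$$

Set $r_x=\varphi(h_x)|J_{h_x}|/p_x$. The excess likelihood loss is

$$\mathcal E=-\mathbb E\log r_X(Y)=\mathcal L_1+\mathbb E\log p_X(Y).$$

It lies in $(-\infty,\infty]$ because $r_x\le K^s/p_x$. An exact flow has $\mathcal E=\mathcal L_2=0$.

We measure error by $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. The KL divergence is unsuitable here: a tanh decoder has bounded range, so $D_{\rm KL}(P_x\|\widehat P_x)=\infty$.

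### 2.1. Challenges of certifying a soft inverse

If $h$ is not injective, then $\varphi(h)|J_h|$ can have integral larger than one, and $\mathcal E$ can be negative. The determinant penalty detects folds. For $s\ge2$, however, a small cell can overlap itself with $J_F=1$ everywhere except at one point defect. The defect can then be led through a thin tube to a region with almost no data.

A heuristic count predicts the threshold. Cells of side $\epsilon$ cause a reconstruction error $\epsilon^2$. Their defects have total surface area $1/\epsilon$, and a $K$-Lipschitz map can cover this area from a cross-section of area $K^{1-s}/\epsilon$. The two costs balance at $\epsilon=K^{-(s-1)/3}$, where both equal $1/\kappa$. We now prove that this cost is attainable and cannot be lowered.

## 3. The branched map

We build a map that overlaps itself heavily and has a small penalty. We define its building blocks, construct one cell, and then merge the cells recursively.

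### 3.1. The architecture of a block

Write $y=(\xi,t)\in\mathbb R^{s-1}\times\mathbb R$ and $I=[-1,1]^{s-1}$. Let $B_\rho$ be the ball of radius $\rho$ about $0$. Define

$$\pi_w(\xi)=\min\{1,(|\xi|_\infty/w-1)_+\}\,\xi .$$

This map is jointly Lipschitz in $(\xi,w)$. It vanishes on $wI$ and is the identity outside $2wI$.

**Definition 3.1.** Let $0<2w\le\ell$. An *$(\ell,w,L)$-block* is a Lipschitz map $F$ of $[-\ell,\ell]^s$ into itself that fixes the boundary pointwise, except that on the top face

$$F(\xi,\ell)=(\pi_w(\xi),\ell)+\Gamma(L\xi/w).$$

The *profile* $\Gamma:\mathbb R^{s-1}\to\mathbb R^s$ vanishes outside $LI$ and is $1$-Lipschitz from the maximum norm to the Euclidean norm.

**Lemma 3.2.** Let $0<\nu<1/8$. There is $C_\nu$ such that for all small $w$ there are a $(1,w,C_\nu)$-block $F$ with $\operatorname{Lip}F\le C_\nu/w$ and a set $Z$ with $|Z|\le Cw^{s-1}$, satisfying

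$$J_F=1\ \text{ a.e. off }Z,\qquad |J_F|\le C\ \text{ a.e.},\qquad |F^{-1}(B_\nu)\setminus Z|\ge c .$$

The constants $c,C$ do not depend on $\nu$.

*Proof. Step 1: a coiled immersion.* Choose a smooth unit-speed curve $\alpha$ of bounded curvature in the $(e_1,e_s)$-plane, with $\alpha(t)=te_s$ for $t\le0$ and $|\alpha(t)|\le\nu/2$ for $t\ge0$. For instance, let it eventually run around a small circle. Let $\mathbf n$ be its unit normal in that plane, equal to $e_1$ for $t\le0$. Set

$$\Phi(\xi,t)=\alpha(t)+\xi_1\mathbf n(t)+\sum_{i=2}^{s-1}\xi_ie_i .$$

For small $\rho\le\nu/2$, we have $J_\Phi\ge1/2$ on $\{|\xi|<\rho\}$. On this cylinder $\Phi$ is the identity for $t\le0$ and takes values in $B_\nu$ for $t\ge0$.

Let $\chi\ge0$ be a nonzero smooth bump supported in $\{|\xi|<\rho\}$. Let $\psi$ be smooth, nondecreasing, and zero exactly on $(-\infty,-3/4]$. On the shell $\mathcal S=\{1/2\le|y|\le1\}$, define for $b\ge0$

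$$f(\xi,t)=\Phi\big(\xi,t+b\chi(\xi)\psi(t)\big)\quad\text{if }|\xi|<\rho,\ t<0,$$

and let $f$ be the identity elsewhere. Then $f:\mathcal S\to\overline B_1$ is smooth, fixes the unit sphere, and has $J_f>0$. The integral $\int_{\mathcal S}J_f$ is continuous in $b$, equals $|\mathcal S|$ at $b=0$, and tends to infinity. Choose $b$ so that it equals $|B_1|$.

The points outside $f^{-1}(B_\nu)$ are mapped injectively into $\mathcal S\cup\{|\xi|<\rho,\,-1/2\le t\le0\}$. Thus, for small $\rho$,

$$\int_{f^{-1}(B_\nu)}J_f\ge|B_{1/2}|-C\rho^{s-1}\ge\tfrac12|B_{1/2}| .$$

*Step 2: volume preservation.* We use the Dacorogna–Moser theorem [14, Theorem 1]. For a smooth positive function $\varrho$ on the closure of a smooth bounded connected domain, it gives a $C^1$ diffeomorphism $\phi$ that fixes the boundary and makes $\varrho(\phi)J_\phi$ constant. Applied to $J_f$ on $\mathcal S$, it gives $J_{f\circ\phi}=(1-2^{-s})^{-1}$.

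The map $U(y)=(2^{-s}+(1-2^{-s})|y|^s)^{1/s}\,y/|y|$ sends the punctured unit ball into $\mathcal S$ with Jacobian $1-2^{-s}$. Put $F_0=f\circ\phi\circ U$ on the punctured ball, and let $F_0$ be the identity outside it. Then

$$J_{F_0}=1,\qquad \|DF_0(y)\|\le C_\nu(1+1/|y|),\qquad |F_0^{-1}(B_\nu)|\ge\tfrac12|B_{1/2}|.$$

Moreover, $t\mapsto F_0(te_s)$ is $C_\nu$-Lipschitz for $t>0$.

*Step 3: avoiding the singularity.* Let $\Sigma:I\to\partial B_3$ be Lipschitz and equal to $3e_s$ on $\partial I$. For $3w\le t\le1$, put $\varsigma=|\xi|_\infty/w$ and

$$\Psi(\xi,t)=\begin{cases}w\,\Sigma(2\xi/w),&\varsigma\le1/2,\\ \big(0,\;3w+(2\varsigma-1)(t-3w)\big),&1/2\le\varsigma\le1,\\ (\pi_w(\xi),t),&\varsigma\ge1.\end{cases}$$

For $t\le3w$, let $\Psi$ be the identity outside the cube $[-3w,3w]^s$. The boundary values on this cube avoid $0$. Choose the degree of $\Sigma$ so that they have degree zero about $0$. By Hopf's theorem they extend to a Lipschitz map of the cube that avoids $0$. Making this choice for $w=1$ and dilating gives $\|D\Psi\|\le C$ and $cw\le|\Psi|\le Cw$ on the cube.

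Set $F=F_0\circ\Psi$ and $Z=[-3w,3w]^s\cup(2wI\times[3w,1])$. In the middle case above, $\Psi$ is $C/w$-Lipschitz with values on the positive vertical axis. There $\|DF\|\le C_\nu/w$ and $J_F=0$. Elsewhere $\|D\Psi\|\le C$ and $|\Psi|\ge cw$, so $\|DF\|\le C_\nu/w$ and $|J_F|\le C$. Off $Z$ we have $F=F_0$.

On the top face, $F=(\pi_w(\xi),1)$ outside $wI$, and $F$ is $C_\nu/w$-Lipschitz on $wI$. Hence $F$ is a block with the stated properties. ∎

### 3.2. Merging blocks

Set $m=2^{s-1}$. We merge $m^s=(2^s)^{s-1}$ blocks at a time. Their profiles then fill an $(s-1)$-dimensional grid exactly, so no constant factor is lost at each generation.

**Lemma 3.3.** There are $c_0,C_1>0$ with the following property. Let $0<\eta\le1/2$ and $w\le c_0\eta\ell$. Suppose an $(\ell',w',L')$-block is given, with

$$\ell'=(1-\eta)\ell/m,\qquad w'=\tfrac32\,2^{-s}w .$$

Place a translated copy at the centre of each of the $m^s$ congruent subcubes of $[-\ell,\ell]^s$. These copies extend to an $(\ell,w,L)$-block $F$ with $L=2^s(L'+C_1\ell)$. Outside the copies, $\|DF\|\le CL/(\eta w)$ and $|J_F|\le C$ a.e., and $F$ is the identity off a set of measure at most $Cw^{s-1}\ell$.

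*Proof.* Scale to $\ell=1$. Let $t_i$ be the height of the top face of copy $i$, and let $\bar t=\max_it_i=1-\eta/m$. Take equally spaced heights $\bar t<\tau_1<\tau_2<\tau_3<1$. Let $z_i$ be the centres of the $m^s$ cubes of half-side $2^{-s}$ that tile $I$.

*Step 1: the tubes.* First let $\eta=1/2$. Choose piecewise linear curves $\sigma_i:[t_i,\tau_1]\to\operatorname{int}I$ with disjoint graphs. The $i$th graph starts at the centre of the top face of copy $i$, meets no copy afterwards, and ends above $z_i$.

To obtain such curves, lead each one sideways above its copy and then up beside its column, with lower copies using outer lanes. Above height $\bar t$, move the resulting distinct points to the $z_i$ without collisions, renumbering the $z_i$ if needed.

For general $\eta$, apply in every coordinate the increasing piecewise affine map that fixes the subcube endpoints and carries the reference copies to the new ones. Its slopes lie in $[2\eta,2]$. The new curves have speed at most $C/\eta$, and their graphs have length at most $C$. At each height they are at horizontal distance at least $c\eta$ from each other, from the other copies, and from $\partial I$.

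On $[\tau_1,\tau_2]$, move $\sigma_i$ linearly to $wz_i$, and then keep it there. This motion preserves the order of each coordinate, so distinct curves stay $2^{1-s}w$ apart in the maximum norm.

Let $u(t)=w'$ for $t\le\bar t$. Let $u$ decrease linearly to $2^{-s-1}w$ at $\tau_1$, stay constant until $\tau_3$, and increase linearly to $2^{-s}w$ at $1$. At height $t\ge t_i$, call $\sigma_i(t)+u(t)I$ the *core* of tube $i$, and $\sigma_i(t)+2u(t)I$ its *collar*.

For small $c_0$, the collars have disjoint interiors up to height $\tau_3$, and after their start they avoid the copies and $\partial I$. The cores always have disjoint interiors, and at height $1$ they tile $wI$.

*Step 2: collapsing the cores.* For $t\le\tau_2$, define

$$b_t(\xi)=\sigma_i(t)+\pi_{u(t)}(\xi-\sigma_i(t))\quad\text{on collar }i,\qquad b_t(\xi)=\xi\quad\text{elsewhere}.$$

On $[\tau_2,\tau_3]$, interpolate linearly from $b_{\tau_2}$ to $\pi_w$. For $t\ge\tau_3$, put $b_t=\pi_w$.

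Outside the copies, the map $V(\xi,t)=(b_t(\xi),t)$ has derivative at most $C/\eta$. It preserves height and $b_t$ is $C$-Lipschitz, so $|J_V|\le C$. It is the identity off a set of measure at most $Cw^{s-1}$.

At each height, $V$ is constant on core $i$; call its value $\beta_i(t)$. The curve $\beta_i$ runs from the centre of the top face of copy $i$ to $e_s$. Its arc length $a_i(t)$ satisfies $a_i'\le C/\eta$ and $a_i(1)\le C_1$, where we take $C_1\ge1$.

*Step 3: filling the cores.* Let $\Gamma'$ be the profile of the given block. Extend it along $\beta_i$ by setting

$$G_i(\zeta)=\beta_i(t_i)+\Gamma'(\zeta)\ \text{ if }|\zeta|_\infty\le L',\qquad G_i(\zeta)=\beta_i(t)\ \text{ if }|\zeta|_\infty=L'+a_i(t).$$

Then $G_i$ is $1$-Lipschitz. Outside the copies and cores put $F=V$, and on core $i$ put

$$F(\xi,t)=G_i\Big((L'+a_i(t))\,\frac{\xi-\sigma_i(t)}{u(t)}\Big).\tag{3.1}$$

This agrees with $V$ on the side of the core and with copy $i$ at height $t_i$. Its values lie in $[-1,1]^s$. Since (3.1) factors through $\mathbb R^{s-1}$, it has $J_F=0$. Differentiating gives $\|DF\|\le CL/(\eta w)$.

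At height $1$ the cores tile $wI$. On each of them, $F$ has Lipschitz constant at most $2^s(L'+C_1)/w=L/w$ for the maximum norm, with boundary value $e_s$. This is the required form of the top face. ∎

### 3.3. The cost of the tree

**Proposition 3.4.** Fix $0<\nu<1/8$. For all large $k$ there are a map $F:\mathbb R^s\to\mathbb R^s$, a Borel set $Z$, and disjoint cubes in $[-1,1]^s$, called cells, with the following properties. The cells have half-side $\epsilon\in[m^{-k}/2,m^{-k}]$ and total volume at least $1$.

1. $\operatorname{Lip}F\le C_\nu8^k$ and $|F(y)|\le C(1+|y|)$.
2. Off $Z$, we have $J_F=1$, and $F$ maps each cell into itself and fixes the points outside the cells.
3. $\int_Z(1+|y|^2+|J_F|)\,e^{-|y|^2/A}\,dy\le C4^{-(s-1)k}$.
4. A fraction at least $c$ of each cell lies off $Z$ and is mapped into the concentric ball of radius $\nu\epsilon$.

*Proof.* For $0\le j\le k$, set

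$$\eta_j=(j+2)^{-2},\qquad \ell_0=1,\qquad \ell_{j+1}=(1-\eta_j)\ell_j/m,\qquad w_j=4^{-k}(3/2)^j2^{-sj}.$$

Since $\prod_{j\ge0}(1-\eta_j)=1/2$, we have $m^{-j}/2\le\ell_j\le m^{-j}$. Therefore $w_j/\ell_j\le2\cdot4^{-k}(3/4)^j\le c_0\eta_j$ for large $k$.

Start with the block of Lemma 3.2 of width $w_k/\ell_k$, dilated by $\epsilon=\ell_k$. Apply Lemma 3.3 for $j=k-1,\dots,0$. The profile sizes satisfy $L_k=C_\nu\ell_k$ and $L_j=2^s(L_{j+1}+C_1\ell_j)$. Since $2^{sj}\ell_j\le2^j$, summation gives $2^{sj}L_j\le C_\nu2^k$. Hence

$$\frac{L_j}{\eta_jw_j}\le C_\nu8^k(2/3)^j(j+2)^2\le C_\nu8^k .$$

The cells have Lipschitz constant at most $C_\nu\ell_k/w_k\le C_\nu8^k$ as well. The exceptional sets from the two lemmas have total measure at most

$$C\sum_{j=0}^km^{sj}w_j^{s-1}\ell_j\le C4^{-(s-1)k}\sum_{j\ge0}(3/4)^{(s-1)j},$$

and $|J_F|\le C$ on them.

It remains to extend the final block, with profile $\Gamma$, to $\mathbb R^s$. Let $G=e_s+\Gamma$ on $L_0I$, and $G(\zeta)=(1+|\zeta|_\infty-L_0)e_s$ outside it. For $1\le t\le2^k$, put

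$$F(\xi,t)=G\big((L_0+t-1)\xi/w_0\big)\ \text{ on }w_0I,\qquad F(\xi,t)=(\pi_{w_0}(\xi),t)\ \text{ elsewhere}.$$

For $t\ge2^k$, put $F(\xi,t)=F(\xi,2^k)+(t-2^k)e_s$. At all remaining points let $F$ be the identity. This extension is continuous, and its derivative is at most $C(L_0+2^k)/w_0\le C_\nu8^k$.

Let $Z$ be the union of the exceptional sets, the tube $2w_0I\times[1,\infty)$, and a null set. In that tube, $|J_F|\le C$ below height $2^k$. The part above height $2^k$ contributes at most $C_\nu8^{sk}e^{-c4^k}$ to property 3, which is negligible for large $k$. The other properties follow from the construction. ∎

## 4. Convergence analysis

We now show that no admissible pair can overlap more cheaply. Lemma 4.1 bounds the multiplicity of $F$, and Lemma 4.2 bounds the likelihood that can be gained on exceptional sets. Theorem 4.3 combines them.

### 4.1. Multiplicity of the round-trip map

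**Lemma 4.1.** Let $F:\mathbb R^s\to\mathbb R^s$ be $C^1$ and $K$-Lipschitz, with $K\ge1$. Let $Q$ be a closed cube of side $\ell$, and let $N_Q(z)=\#\{y\in3Q:F(y)=z\}$. For every integer $M\ge1$,

$$\int_Q(N_Q-M)_+\le C\int_{5Q}|J_F-1|+C\kappa M^{-2/(3s)}\ell^{-2}\int_{5Q}|F(y)-y|^2\,dy .$$

*Proof.* Scale to $\ell=1$, and denote the two integrals on the right by $D$ and $R$. Points of $5Q\setminus3Q$ that are mapped into $Q$ move by at least $1$, so they have measure at most $R$. By Fubini's theorem, some concentric cube $\Omega$ between $3Q$ and $5Q$ satisfies

$$\mathcal H^{s-1}(\partial\Omega\cap F^{-1}Q)\le CR.$$

Let $u(z)=\sum_{y\in\Omega\cap F^{-1}(z)}\operatorname{sgn}J_F(y)$. This function is integrable and integer-valued. For vector fields $\Phi\in C_c^1(\operatorname{int}Q)$, the area formula and the Piola identity give

$$\int u\operatorname{div}\Phi=\int_\Omega(\operatorname{div}\Phi)(F)\,J_F=\int_{\partial\Omega}\big(\operatorname{adj}DF\;\Phi(F)\big)\cdot\mathbf n .$$

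Since $\|\operatorname{adj}DF\|\le K^{s-1}$, the total variation of $u$ in $\operatorname{int}Q$ is at most $CK^{s-1}R$.

Partition $Q$ into cubes $Q'$ of side $\epsilon=1/\lceil K^{(s-1)/3}M^{2/(3s)}\rceil$. Let $m_{Q'}$ be an integer median of $u$ on $Q'$. The Poincaré inequality for BV functions gives

$$\sum_{Q'}\int_{Q'}|u-m_{Q'}|\le C\epsilon K^{s-1}R.\tag{4.1}$$

Define $\delta$ by $(\epsilon+2\delta)^s=(M+\frac12)\epsilon^s$, so that $\delta\ge cM^{1/s}\epsilon$. The points that are mapped into $Q'$ and move by at most $\delta$ have measure at most $(M+\frac12)|Q'|$. Hence

$$\int_{Q'}u=\int_{\Omega\cap F^{-1}Q'}J_F\le(M+\tfrac12)|Q'|+e_{Q'},\qquad e_{Q'}:=\int_{\Omega\cap F^{-1}Q'}\big(|J_F-1|+\delta^{-2}|F-y|^2\big).$$

If $m_{Q'}>M$, integrality gives $m_{Q'}-M\le2(m_{Q'}-M-\frac12)$. Therefore

$$(m_{Q'}-M)_+|Q'|\le2\int_{Q'}|u-m_{Q'}|+2e_{Q'} .$$

Summing and using (4.1), we obtain

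$$\int_Q(u-M)_+\le CD+C\big(\epsilon K^{s-1}+M^{-2/s}\epsilon^{-2}\big)R\le CD+C\kappa M^{-2/(3s)}R .$$

Finally, $N_Q\le u+2N^-$ a.e., where $N^-$ counts the preimages in $\Omega$ with $J_F<0$. The area formula gives $\int N^-\le D$. ∎

### 4.2. Tails of the likelihood ratio

Fix $x$ and a $K$-admissible pair, and omit the subscript $x$. Write $\mathcal E(x)$ and $\mathcal L_2(x)$ for the losses conditional on $X=x$, and put $\mu=\kappa\mathcal L_2(x)$. Define

$$\hat p(z)=\sum_{\zeta:\ g(\zeta)=z,\ J_g(\zeta)\ne0}\frac{\varphi(\zeta)}{|J_g(\zeta)|}.$$

By the area formula, $\hat p\,dz\le\widehat P$ as measures. Keeping only the term $\zeta=h(y)$ gives

$$r(y)p(y)\le\hat p(F(y))\,|J_F(y)|\qquad\text{whenever }J_F(y)\neq0.\tag{4.2}$$

**Lemma 4.2.** Under Assumption 2.1, for all Borel sets $E\subset\mathbb R^s$ and all $v\ge0$,

$$P(F^{-1}E)\le C(1+\mu)(|E|+1/K)^c,\tag{4.3}$$

$$P(\log r>v)\le C(1+\mu)e^{-cv}.\tag{4.4}$$

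*Proof.* Put $b=|E|+1/K$, which we may assume is small. Let $T\ge1$ and $M=\lceil b^{-1/2}\rceil$. The points with $|y|>T$, $|F(y)-y|>1$ or $J_F(y)<1/2$ have probability at most $Ce^{-cT^2}+2\mathcal L_2(x)$.

Any other point is mapped into a unit grid cube $Q$ that meets $\overline B_{T+1}$, and then lies in $3Q$. Those mapped into $Q\cap E$ have measure at most

$$2\int_{Q\cap E}N_Q\le2M|Q\cap E|+2\int_Q(N_Q-M)_+ .$$

We have $p\le A$ everywhere and $p\ge e^{-CT^2}$ on $5Q$. Summing Lemma 4.1 over these cubes gives

$$P(F^{-1}E)\le Ce^{-cT^2}+Cb^{1/2}+Ce^{CT^2}\big(\mathcal L_2(x)+\mu b^{1/(3s)}\big).$$

Since $s\ge2$, we have $\mathcal L_2(x)\le\mu K^{-2/3}\le\mu b^{2/3}$. Taking $T^2$ to be a small multiple of $\log(1/b)$ proves (4.3).

For (4.4), note that $P(p<e^{-v/2})\le e^{-v/4}\int\sqrt p\le Ce^{-v/4}$. If $e^{v/2}\ge K^s$, this suffices, because $r\le K^s/p$. Otherwise $1/K\le e^{-v/(2s)}$, and so

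$$P(|J_F-1|>\tfrac12)\le2\mu e^{-v/(3s)}.$$

Outside these two events, $r>e^v$ and (4.2) force $F(y)\in E=\{\hat p>\frac23e^{v/2}\}$. Since $|E|\le2e^{-v/2}$, the bound (4.3) finishes the proof. ∎

### 4.3. Convergence in total variation

**Theorem 4.3.** Under Assumption 2.1, every $K$-admissible pair satisfies, for all $T\ge1$,

$$\mathbb E\,\mathrm{TV}(P_X,\widehat P_X)^2\le8\mathcal E+CT^4\kappa\mathcal L_2+Ce^{-cT^2}.\tag{4.5}$$

In particular, for $\lambda\ge C\kappa$,

$$\mathbb E\,\mathrm{TV}(P_X,\widehat P_X)^2\le8(\mathcal E+\lambda\mathcal L_2)+C\exp\big(-c\sqrt{\lambda/\kappa}\big).\tag{4.6}$$

*Proof.* Fix $x$ and let

$$G_0=\{y:\ |y|\le T,\ |F(y)-y|\le1/T,\ |J_F(y)-1|\le1/2\}.$$

Let $G$ consist of the points of $G_0$ that share their image with no other point of $G_0$. Markov's inequality gives $P(G_0^c)\le Ce^{-cT^2}+2T^2\mathcal L_2(x)$.

Consider a grid cube $Q$ of side $1/T$ that meets $\overline B_{T+1}$. If $y\in G_0\setminus G$ and $F(y)\in Q$, then $y\in3Q$ and $N_Q(F(y))\ge2$. Such points have measure at most $4\int_Q(N_Q-1)_+$. By the score bound, $p$ varies by a bounded factor on $5Q$. Summing Lemma 4.1 with $M=1$ therefore gives

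$$\theta:=P(G^c)\le C(T^2\mu+e^{-cT^2}).$$

Write $\int_{G^c}p\log_+r$ as an integral over levels $v$, and split it at $v=T^2$. By (4.4),

$$\int_{G^c}p\log_+r\le T^2\theta+C(1+\mu)e^{-cT^2}\le C(T^4\mu+e^{-cT^2}).\tag{4.7}$$

Define $p_1=p(F)J_F\mathbf 1_G$ and $p_2=\hat p(F)J_F\mathbf 1_G$. Since $F$ is injective on $G$, we have $\int p_2\le1$ and $\int\min(p_1,p_2)\le\int\min(p,\hat p)\le1-\mathrm{TV}(P,\widehat P)$. Hence

$$\mathrm{TV}(P,\widehat P)\le\int(p-p_1)_++\int(p-p_2)_+ .\tag{4.8}$$

On $G$, the score bound gives $(1-p_1/p)_+\le CT|F-y|+|J_F-1|$. Since $|J_F-1|\le1/2$ there, Cauchy–Schwarz gives

$$\int(p-p_1)_+\le\theta+CT\sqrt{\mathcal L_2(x)}.\tag{4.9}$$

Also on $G$, (4.2) gives $\log r\le\log(p_2/p)\le2(\sqrt{p_2/p}-1)$. Therefore

$$\tfrac14\|p-p_2\|_1^2\le\int(\sqrt p-\sqrt{p_2})^2\le2\theta-\int_Gp\log r\le\mathcal E(x)+2\theta+\int_{G^c}p\log_+r .\tag{4.10}$$

Square (4.8), insert (4.7), (4.9) and (4.10), and average over $x$. This proves (4.5). Choosing $T$ with $CT^4\kappa=8\lambda$ gives (4.6). ∎

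## 5. Examples attaining the threshold

In this section, a *network* is a finite sum $a_0+\sum_ia_i\tanh(\omega_i\cdot y-b_i)$ with $a_i\in\mathbb R^s$. This is the single-hidden-layer architecture of [1], with the weights on $x$ set to zero.

### 5.1. Approximation with a global Lipschitz bound

The next lemma uses the classical ridge representation, as in [16].

**Lemma 5.1.** Every Lipschitz map $f:\mathbb R^s\to\mathbb R^s$ is a locally uniform limit of networks $f_n$ with $\operatorname{Lip}f_n\le C\operatorname{Lip}f$ and $Df_n\to Df$ a.e. If $f$ is $C^1$, the derivatives converge locally uniformly.

*Proof.* Subtract $f(0)$, cut off on large balls, and mollify. These operations increase the Lipschitz constant by a bounded factor. It then suffices to approximate $\nabla f$ uniformly on $\mathbb R^s$ for scalar $f\in C_c^\infty$, since the bias $a_0$ can match the value at $0$. By a further approximation, assume instead that the Fourier transform of $f$ lies in $C_c^\infty(\mathbb R^s\setminus\{0\})$.

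Fourier inversion in polar coordinates gives $\nabla f(y)=\int_{S^{s-1}}\omega\,\psi_\omega(\omega\cdot y)\,d\omega$. The real functions $\psi_\omega$ have Fourier transforms that are jointly smooth and supported in a fixed compact set. The transform of $\operatorname{sech}^2$ is smooth and has no zeros, so deconvolution gives an integrable $\varrho$ with

$$\nabla f(y)=\iint\omega\operatorname{sech}^2(\omega\cdot y-b)\,\varrho(\omega,b)\,d\omega\,db .$$

Sample $(\omega_i,b_i)$ independently from $|\varrho|/\|\varrho\|_1$. The empirical version of this integral is the gradient of a network. The superlevel sets of the functions $(\omega,b)\mapsto\operatorname{sech}^2(\omega\cdot y-b)$ are slabs, which form a VC class. The uniform law of large numbers for bounded VC classes [17, Sections 2.4 and 2.6] gives almost sure convergence uniformly in $y$. ∎

### 5.2. Networks that outscore an exact flow

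**Theorem 5.2.** Let Assumption 2.1 hold. Let $\Pi$ be any probability law with a density on $\mathbb R^s$, and let $\delta,M>0$. There is $C_*=C_*(s,A,\Pi,\delta,M)$ such that for every $K\ge C_*$, some $K$-admissible pair of networks, independent of $x$, satisfies

$$\mathcal E\le-M,\qquad \mathcal L_2\le C_*K^{-2(s-1)/3},\qquad \mathrm{TV}(\widehat P,\Pi)\le\delta .$$

Its decoder has Lipschitz constant at most $C_*$.

*Proof.* For pairs independent of $x$, the losses $\mathcal L_1$ and $\mathcal L_2$ are integrals against the marginal density $\bar p$ of $Y$. This density satisfies $\bar p\le Ae^{-|y|^2/A}$, and $\bar p\ge c$ on $[-1,1]^s$. Also, $\mathcal E\le\mathcal L_1+\log A$.

*Step 1: the decoder.* Choose a smooth positive density $q$, equal to $\varphi$ outside a ball, within $\delta/3$ of $\Pi$ in total variation. By Moser's theorem [15], a smooth diffeomorphism $\mathcal T$, equal to the identity outside a ball, carries $\varphi$ to $q$.

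Let $0<\nu<a<1/8$. Take $F$, $Z$ and the cells from Proposition 3.4. Choose a smooth function $\sigma$ with

$$\sigma(\rho)=a\rho/\nu\ \ (\rho\le\nu),\qquad \sigma(\rho)=\rho\ \ (\rho\ge3a),\qquad \sigma(\rho)\ge\rho,\qquad \sigma'\ge1/2 .$$

Let $S$ act on each cell, rescaled to $[-1,1]^s$, as the radial map with profile $\sigma$. Let $S$ be the identity elsewhere. Then $J_S\ge1/2$ everywhere, and $J_S=(a/\nu)^s$ on the concentric balls of radius $\nu\epsilon$. Define

$$g=S^{-1}\circ\mathcal T,\qquad h=g^{-1}\circ F .$$

The map $S$ moves a set of volume at most $Ca^s$. Fix $a$ so small that the law generated by $g$ is within $2\delta/3$ of $\Pi$.

From now on, $C'$ may depend on $q$, $\mathcal T$ and $a$, but not on $\nu$ or $k$. The constant $C_\nu$ may also depend on $\nu$. We have

$$\operatorname{Lip}g+\operatorname{Lip}g^{-1}\le C_\nu,\qquad \|D^2g\|\le C_\nu/\epsilon\le C_\nu8^{sk},\qquad \operatorname{Lip}h\le C_\nu8^k,\qquad |h(y)|\le C'(1+|y|).$$

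*Step 2: the losses.* Since $g\circ h=F$, properties 2 and 3 of Proposition 3.4 give

$$\mathcal L_2(h,g)\le C\epsilon^2+C4^{-(s-1)k}\le C4^{-(s-1)k}.$$

Let $W$ be the union of the sets in property 4, so that $\int_W\bar p\ge c$. Off $Z$ we have $\varphi(h)|J_h|=q(S(F))J_S(F)$. Hence, off $Z$,

$$\log\big(\varphi(h)|J_h|\big)\ge-C'(1+|y|^2)+s\log(a/\nu)\mathbf 1_W,\qquad |J_h|\ge1/C_\nu.\tag{5.1}$$

*Step 3: passing to networks.* Take $h_n\to h$ and $g_n\to g$ from Lemma 5.1. Because $J_h$ can vanish on $Z$, we perturb the encoder. Put

$$\vartheta(y)=(\tanh y_1,\dots,\tanh y_s),\qquad \tau_0=8^{-3sk},\qquad h_{n,\tau}=h_n+\tau\vartheta,\quad \tau\in[\tau_0,2\tau_0].$$

By the bounds in Step 1, replacing $h$ with $h+\tau\vartheta$ changes $\mathcal L_2$ by at most $C_\nu8^{-sk}$. Take $k$ large and then $n$ large. Dominated convergence gives, uniformly in $\tau$,

$$\mathcal L_2(h_{n,\tau},g_n)\le C4^{-(s-1)k}.$$

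Since $g$ is a diffeomorphism and $g_n\to g$ in $C^1_{\rm loc}$, the map $g_n$ is eventually a diffeomorphism onto its image on each fixed ball. Change of variables and Scheffé's lemma show that the generated laws converge in total variation. So the law generated by $g_n$ is within $\delta$ of $\Pi$ for large $n$.

*Step 4: the likelihood of the networks.* Let $Z_n=Z\cup\{|h_n-h|+\|Dh_n-Dh\|>\tau_0\}$. For large $n$, dominated convergence and property 3 give

$$\int_{Z_n}(k+|y|^2+|h_n|^2)\,\bar p\le C_\nu k\,4^{-(s-1)k}.\tag{5.2}$$

Off $Z_n$, the Jacobians of $h_{n,\tau}$ and $h$ differ by at most $C_\nu\tau_08^{(s-1)k}$. For large $k$, the first bound in (5.1) therefore holds for $h_{n,\tau}$ off $Z_n$, with a larger $C'$ that is still independent of $\nu$.

On $Z_n$ we average over $\tau$. For suitable complex numbers $\zeta_i(y)$,

$$J_{h_{n,\tau}}(y)=\prod_{i=1}^s\operatorname{sech}^2(y_i)\prod_{i=1}^s(\tau+\zeta_i(y)).$$

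For every $\zeta\in\mathbb C$, the mean of $\log|\tau+\zeta|$ over $[\tau_0,2\tau_0]$ is at least $\log\tau_0-2$. Thus the mean of $-\log(\varphi(h_{n,\tau})|J_{h_{n,\tau}}|)$ is at most $C(k+|y|^2+|h_n|^2)$. By (5.2), its integral over $Z_n$ against $\bar p$ is at most $1$ for large $k$, and $\int_{W\setminus Z_n}\bar p\ge c/2$. Consequently, for some $\tau$,

$$\mathcal L_1(h_{n,\tau})\le C'-c\log(a/\nu).$$

Choose $\nu$ so that the right side is at most $-M-\log A$. The pair $(h_{n,\tau},g_n)$ is $C_\nu8^k$-admissible. Given $K$, take the largest $k$ with $C_\nu8^k\le K$. Then $4^{-(s-1)k}\le C_*K^{-2(s-1)/3}$, as required. ∎

### 5.3. The critical weight

Let $\mathcal C_K$ be any class of $K$-admissible pairs that contains all $K$-admissible pairs of networks. Define

$$\operatorname{Err}(\lambda,K)=\sup\big\{\mathbb E\,\mathrm{TV}(P_X,\widehat P_X):\ (h,g)\in\mathcal C_K,\ \mathcal E+\lambda\mathcal L_2\le0\big\},$$

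with $\sup\emptyset=0$. This is the worst error among pairs that score at least as well as an exact flow.

**Theorem 5.3.** Let $s\ge2$ and let Assumption 2.1 hold.

(a) As $K\to\infty$, with $\lambda=\lambda(K)\ge0$,

$$\operatorname{Err}(\lambda,K)\to\begin{cases}0&\text{if }\lambda/K^{2(s-1)/3}\to\infty,\\ 1&\text{if }\lambda/K^{2(s-1)/3}\to0.\end{cases}$$

(b) There is $\rho_*>0$ such that for each fixed $\rho\in(0,\rho_*]$ there is $c_\rho>0$ with the following property. For $\lambda=\rho K^{2(s-1)/3}$ and all large $K$, every pair whose loss is within $1$ of the infimum over $\mathcal C_K$ has $\mathbb E\,\mathrm{TV}(P_X,\widehat P_X)\ge c_\rho$.

*Proof.* The first limit in (a) follows from (4.6). For the second, fix $\delta>0$ and choose $\Pi$ supported so far from the origin that $\mathrm{TV}(P_x,\Pi)\ge1-\delta$ for all $x$. Theorem 5.2 with $M=1$ gives pairs with error at least $1-2\delta$. Their excess loss $\mathcal E+\lambda\mathcal L_2$ is at most $-1+C_*\lambda/\kappa$, which is eventually negative.

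For (b), apply Theorem 5.2 with $M=3$ and any fixed $\Pi$ and $\delta$, and put $\rho_*=1/C_*$. The infimum of $\mathcal E+\lambda\mathcal L_2$ is then at most $-2$. If (b) fails, there are pairs with $K\to\infty$ such that

$$\mathcal E+\rho\kappa\mathcal L_2\le-1,\qquad \mathbb E\,\mathrm{TV}(P_X,\widehat P_X)\to0 .$$

Averaging (4.4) over $x$ and integrating over $v$ gives

$$\rho\kappa\mathcal L_2\le-\mathcal E\le\mathbb E\log_+r\le C\log(2+\kappa\mathcal L_2).$$

Thus $\kappa\mathcal L_2$ is bounded. By (4.4) again, $\log_+r_X(Y)$ is uniformly integrable. Since $\mathcal L_2\to0$, we also have $F_X(Y)-Y\to0$ and $J_{F_X}(Y)\to1$ in probability.

Fix $\eta>0$. The set $E_x=\{\hat p_x>p_x+\eta\}$ has volume at most $\mathrm{TV}(P_x,\widehat P_x)/\eta$. The variables $\kappa\mathcal L_2(X)$ are bounded in mean, so (4.3) shows that $\mathbb P(F_X(Y)\in E_X)\to0$. By (4.2), with probability tending to one,

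$$r_X(Y)\le\frac{p_X(F_X(Y))+\eta}{p_X(Y)}\,|J_{F_X}(Y)| .$$

By Assumption 2.1, $p_X(F_X(Y))/p_X(Y)\to1$ in probability, and $1/p_X(Y)$ is tight. As $\eta$ is arbitrary, $\log_+r_X(Y)\to0$ in probability, and hence in mean. This gives $\liminf\mathcal E\ge0$, a contradiction. ∎

## 6. Conclusion

For output dimension $s\ge2$ and targets satisfying Assumption 2.1, the reversibility weight of a conditional PR-NF has critical order $K^{2(s-1)/3}$. A weight of larger order turns the population loss into a total variation guarantee, without assumptions of invertibility or regularity of the generated density. A weight of smaller order lets networks that ignore the input outscore an exact flow. In particular, no fixed weight works as the condition number grows.

The results concern the population loss. The widths in Theorem 5.2 are finite but not quantified, and we do not claim that gradient descent finds these networks. We also do not claim that the remainder in (4.6) is optimal.
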